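\documentclass[10pt,a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\diam}[1]{\langle {#1} \rangle}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\PDL}{\mathtt{PDL}}
\newcommand{\NPDL}{\mathbb{N}\PDL}
\newcommand{\conv}{^\smallsmile}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\cng}{\mathsf{cong}}

\title[Comparing Program Costs in PDL]{Comparing Program Costs in Propositional Dynamic Logic with Converse and Intersection}
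\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We ask whether one program is as efficient as another in Propositional Dynamic Logic with program costs ($\NPDL$), extended by converse and intersection. Costs are natural numbers chosen by the model, composition adds them, and intersection takes their maximum. Our main result is that comparison up to a constant factor is decidable. Given two programs with arbitrary tests and finitely many global assumptions, one can decide whether the least cost of one is linearly bounded in the least cost of the other, uniformly over all models, and compute a bound if there is one. Comparison at a prescribed factor, in contrast, is $\Pi^0_1$-complete for test-free programs. This holds for the factor $1$ if intersection is available, and for every rational factor greater than $1$ if converse is available. In particular, the cost-preserving equations between programs with intersection are not recursively enumerable. For decidability, we show that a linear bound for all choices of weights is equivalent to a bound on congestion, which weak cost monadic logic can express.
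\end{abstract}

\maketitle

\section{Introduction}\label{section:Introduction}

\emph{Propositional Dynamic Logic} ($\PDL$) \cite{FL} serves both to verify a single program and to compare two. A program $\pi$ is contained in a program $\rho$ exactly if $\diam{\pi}p \rightarrow \diam{\rho}p$ is valid for a fresh variable $p$. Program equivalence is therefore decidable, and it remains so in the presence of converse and intersection \cite{GLL}.

To reason about \emph{program efficiency}, Manoorkar and Poiger \cite{MP} recently introduced the logic $\NPDL$. Its transitions carry natural numbers as costs, and $\diam{\pi}^m\varphi$ says that $\pi$ can reach $\varphi$ within the budget $m$. They prove that this logic is decidable, also when converse or intersection is added. However, a formula mentions only finitely many budgets, whereas a claim about efficiency concerns all budgets at once. The claim that `\emph{$\rho$ costs at most $\lambda$ times as much as $\pi$}' is the infinite family of formulas
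\[
\diam{\pi}^m p \rightarrow \diam{\rho}^{\lfloor \lambda m\rfloor} p \qquad (m \in \N).
\]
The claim that `\emph{$\rho$ simulates $\pi$ with constant-factor overhead}', which is the usual form of comparison in the analysis of algorithms, also quantifies existentially over $\lambda$. Decidability of the logic settles neither question.

In this article we answer both for $\NPDL$ with converse and intersection. First, comparison at a \emph{given} factor is undecidable, even without tests (Section~\ref{section:Undecidability}). For $\lambda=1$ this needs only intersection, and for any rational $\lambda>1$ it needs only converse. Consequently, no effective calculus derives exactly the cost-preserving equations between programs with intersection (Corollary~\ref{corollary:Equations}).

Our main result is that the \emph{existence} of a factor is nevertheless decidable. More generally, given a finite set $\Gamma$ of global assumptions, programs $\pi,\rho$, and formulas $\varphi,\psi$, one can decide whether
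\[
\exists C\ \forall m \colon \quad \Gamma \models \diam{\pi}^m\varphi \rightarrow \diam{\rho}^{C(m+1)}\psi ,
\]
and compute such a $C$ if it exists (Theorem~\ref{theorem:Decidability}). Converse, intersection, and tests with budgets may be nested arbitrarily, and models may be infinite.

The difficulty is that the model chooses the weights, and $\rho$ may respond to each choice with a different execution. We first reduce the problem to tree-shaped models whose unknown weights all lie on one finite branch (Section~\ref{section:Trees}). A linear bound then follows easily if there are executions of bounded \emph{congestion}, which in particular pay each unknown weight only a bounded number of times. The heart of the proof is the converse (Theorem~\ref{theorem:Congestion}): if congestion is unbounded, then weights spread over several widely separated scales defeat every linear bound. Boundedness of congestion can be decided with the theory of regular cost functions.

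\textbf{Related Work.} The closest results concern weighted automata on finite words. Exact comparison of min-plus automata is undecidable \cite{Krob}. Their comparison up to a linear function, known as the \emph{big-O problem}, is decidable by a theorem of Colcombet and Daviaud \cite{CD}. The big-O problem is also decidable for max-plus automata \cite{DPT}, but undecidable over the non-negative rationals \cite{CKMP}. In these works the weights are constants of the automaton, and a run passes each position once. Our programs contain no weights, and may pay for one transition unboundedly often. Moreover, the key property in \cite{CD}, that any bound can be improved to a linear one, fails for programs (Example~\ref{example:Overhead}).

We use results of Colcombet \cite{Colcombet} and Vanden Boom \cite{VB} on \emph{cost monadic logic}. That theory identifies a function with its square, so it does not detect linear bounds by itself. Our tree-shaped models and our treatment of intersection by a product with loops adapt constructions of G\"oller, Lohrey and Lutz \cite{GLL} to costs. For the unweighted equational theory see also \cite{Nakamura}, and for Kleene algebra with tests weighted in finite semirings see \cite{Sedlar}. Liang and W\'ang \cite{LW} express resource equivalence and asymptotic bounds in a different extension of $\PDL$, for which they study model checking.

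\section{Program Costs and Their Comparison}\label{section:Setting}
In this section, we recall the logic of \cite{MP} with converse and intersection (Subsection~\ref{subsection:Syntax}) and define the comparison problems (Subsection~\ref{subsection:Overhead}).

\subsection{Syntax and Semantics}\label{subsection:Syntax}
We write $\N^\infty=\N\cup\{\infty\}$ and $\min\varnothing=\infty$.

\begin{definition}[Formulas \& Programs]
With $p$ ranging over propositional variables, $a$ over atomic programs, and $m$ over $\N$, \emph{formulas} and \emph{programs} are given by
\begin{align*}
\varphi &::= p \mid \neg\varphi \mid \varphi_1\wedge\varphi_2 \mid \diam{\pi}^m\varphi,\\
\pi &::= a \mid \pi_1\cup\pi_2 \mid \pi_1;\pi_2 \mid \pi^\ast \mid \varphi? \mid \pi\conv \mid \pi_1\cap\pi_2 .
\end{align*}
\end{definition}

We write $\pi^n$ for the $n$-fold composition, with $\pi^0=\top?$. A program is \emph{test-free} if it contains no test other than the identity $\top?$.

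\begin{definition}[Models]
A \emph{model} $\M$ consists of a set $X$ of states, a valuation, and a map $R_a\colon X^2\to\N^\infty$ for each atomic program $a$. We put
\begin{align*}
R_{\pi_1\cup\pi_2} &= \min(R_{\pi_1},R_{\pi_2}), & R_{\pi_1;\pi_2}(x,y) &= \min_{z}\big(R_{\pi_1}(x,z)+R_{\pi_2}(z,y)\big),\\
R_{\pi_1\cap\pi_2} &= \max(R_{\pi_1},R_{\pi_2}), & R_{\pi\conv}(x,y) &= R_\pi(y,x),
\end{align*}
and $R_{\pi^\ast}=\min_n R_{\pi^n}$. The value $R_{\varphi?}(x,y)$ is $0$ if $x=y$ and $\varphi$ holds at $x$, and $\infty$ otherwise. The formula $\diam{\pi}^m\varphi$ holds at $x$ if $\varphi$ holds at some $y$ with $R_\pi(x,y)\le m$.
\end{definition}

A \emph{model of} $\Gamma$ is a model in which all formulas of $\Gamma$ hold at all states. We write $\Gamma\models\varphi$ if $\varphi$ holds at all states of all models of $\Gamma$.

\subsection{Factors and Overhead}\label{subsection:Overhead}

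\begin{definition}[Comparison]
Let $\lambda\ge1$. The program $\rho$ is \emph{within factor $\lambda$} of $\pi$ under $\Gamma$ if $R_\rho\le\lambda R_\pi$ in all models of $\Gamma$. It has \emph{linear overhead} over $\pi$ under $\Gamma$ if there is $C\ge 1$ such that $R_\rho\le C(R_\pi+1)$ in all models of $\Gamma$. If $\Gamma$ is not mentioned, it is empty.
\end{definition}

\begin{example}[Looking ahead]\label{example:Overhead}
The program $(a;a\conv;a)^\ast$ tries out every step before taking it. It is within factor $3$ of $a^\ast$. Looking further ahead can be more expensive. Let
\[
\pi=\big((\neg\diam{a}^0\top)?\,;a\big)^\ast;p? ,
\qquad
\rho=\Big(\big((a^\ast;p?;(a\conv)^\ast)\cap\top?\big);a\Big)^\ast;p? .
\]
Here $\pi$ walks to a $p$-state by steps of positive cost, while $\rho$ visits a $p$-state and returns before each step. An execution of $\pi$ of cost $m$ has at most $m$ steps, so $R_\rho\le 2R_\pi^2+R_\pi$ in all models. On a path of $m$ edges of weight $1$ with $p$ true only at the end, $\pi$ costs $m$ and $\rho$ costs $m^2+2m$. Thus the cost of $\rho$ is bounded by a function of the cost of $\pi$, but by no linear one. \hfill$\blacksquare$
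\end{example}

\section{Undecidability of Exact Comparison}\label{section:Undecidability}
In this section, we reduce the emptiness problem for probabilistic automata to comparison at a given factor. The idea is that a program is cheap for all weights if a suitable \emph{random} execution pays for each transition sufficiently rarely on average.

A \emph{probabilistic automaton} consists of a finite set $Q$ of states, an initial state $q_0$, a set $Q_f$ of accepting states, a finite alphabet $\mathcal A$, and a map $\delta\colon Q\times\mathcal A\times\{1,\dots,D\}\to Q$. On reading $s$ in state $q$, it draws $j$ uniformly and moves to $\delta(q,s,j)$. Every automaton with rational transition probabilities has this form. Let $P(u)$ be the probability of accepting the word $u$. It is $\Pi^0_1$-complete to decide whether $P(u)\le\frac12$ for all $u$ \cite{Paz,GO}.

\begin{theorem}[Undecidability]\label{theorem:Undecidability}
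The following problems about test-free programs $\pi,\rho$ are $\Pi^0_1$-complete.
\begin{enumerate}
\item Given $\pi,\rho$ without converse, is $\rho$ within factor $\lambda=1$ of $\pi$?
\item For any fixed rational $\lambda>1$: given $\pi,\rho$ without intersection, is $\rho$ within factor $\lambda$ of $\pi$?
\end{enumerate}
\end{theorem}
\begin{proof}
A counterexample can be restricted to the finitely many states used by a cheapest execution of $\pi$, since this cannot decrease $R_\rho$. So both problems are in $\Pi^0_1$. For hardness, fix a probabilistic automaton. Below, $[\,\cdot\,]$ is $1$ if the enclosed statement is true and $0$ otherwise.

\textbf{Gadgets.} Let $c_1,\dots,c_r$ enumerate $Q\times\{1,\dots,D\}^2$. We use the atomic programs $b_{c_1},\dots,b_{c_r}$, $e$, and $a_s$ for $s\in\mathcal A$. For atomic $b$ and $n\in\{0,1,2\}$ we define programs $\hat b$ and $b^{(n)}$, where for $b=a_s$ only $n=1$ is needed.
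\begin{itemize}
\item For \emph{(1)}, put $\kappa=1$ and $\hat a_s=a_s^{(1)}=a_s$. For the other $b$, put $\hat b=b\cap\top?$ and $b^{(n)}=\hat b^{\,n}$.
\item For \emph{(2)}, put $\kappa=\lambda-1=2A/B$ with positive integers $A,B$. For all $b$, put $\hat b=b^B$ and $b^{(n)}=\bigcup_{i=1}^B b^i;(b\conv;b)^{An};b^{B-i}$.
\end{itemize}
In both cases, whenever $R_{\hat b}(x,y)$ is finite,
\begin{equation}\label{equation:Gadget}
R_{b^{(n)}}(x,y)\le\big(\lambda+\kappa(n-1)\big)\,R_{\hat b}(x,y).
\end{equation}
In case \emph{(2)} this is seen by going back and forth on the cheapest of the $B$ edges.

\textbf{The programs.} For $c=(q',i,i')$ put $n_c(q,j)=1+[(q,j)=(q',i)]-[(q,j)=(q',i')]$. Let
\[
\pi=\Big(\bigcup_{s\in\mathcal A}\hat b_{c_1};\dots;\hat b_{c_r};\hat a_s\Big)^\ast;\hat e .
\]
Consider the finite automaton on $Q$ which starts in $q_0$, has for all $q,s,j$ a transition from $q$ to $\delta(q,s,j)$ labelled
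\[
b_{c_1}^{(n_{c_1}(q,j))};\dots;b_{c_r}^{(n_{c_r}(q,j))};a_s^{(1)},
\]
and may exit from each $q$ with the label $e^{(2[q\in Q_f])}$. Let $\rho$ be a regular expression for this automaton. Since composition distributes over minima, $R_\rho$ is the minimum over the programs that label its accepting paths. We show that $\rho$ is within factor $\lambda$ of $\pi$ if and only if $P(u)\le\frac12$ for all $u$.

\textbf{Suppose $P(u)\le\frac12$ for all $u$.} Take an execution of $\pi$ of finite cost $m$, and let $u=s_1\dots s_h$ be the letters it chooses. Let $m_{t,c}$ be the cost of $\hat b_c$ in round $t$, and $m_e$ the cost of $\hat e$. Any draws $j_1,\dots,j_h$ determine states $q_0,\dots,q_h$ and an execution of $\rho$ with the same endpoints. By \eqref{equation:Gadget} its cost is at most $\lambda m+\kappa Z$, where
\[
Z=\sum_{t=1}^h\sum_c\big(n_c(q_{t-1},j_t)-1\big)m_{t,c}+\big(2[q_h\in Q_f]-1\big)m_e .
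\]
Make the draws at random. Since $j_t$ is uniform and independent of $q_{t-1}$, each $n_c(q_{t-1},j_t)$ has expectation $1$. So $Z$ has expectation $(2P(u)-1)m_e\le0$, and some draws give cost at most $\lambda m$.

\textbf{Suppose $P(u)>\frac12$ for $u=s_1\dots s_h$.} Let $v_t(q)$ be the probability of accepting $s_{t+1}\dots s_h$ from $q$. Consider the model consisting of just one execution of $\pi$ along $u$. In case \emph{(1)} this is a path of $a_{s_t}$-edges carrying loops. In case \emph{(2)} it is a directed path, and the $B$ edges of each gadget get equal weights. Give each $\hat a_{s_t}$ the cost $0$, and put
\[
m_{t,(q,i,i')}=K\,v_t\big(\delta(q,s_t,i')\big)/D,\qquad m_e=K/2,
\]
where $K>0$ is chosen to make all weights integers. Let $m$ be the total weight, which is the cost of $\pi$ from the first to the last state. Every execution of $\rho$ between these states follows some draws on $u$, and \eqref{equation:Gadget} is an equality here. So it suffices to show that $Z>0$ for all draws. We have
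\[
\sum_c\big(n_c(q,j)-1\big)m_{t,c}=\sum_{i'}m_{t,(q,j,i')}-\sum_i m_{t,(q,i,j)}=Kv_{t-1}(q)-Kv_t\big(\delta(q,s_t,j)\big).
\]
The sum over $t$ telescopes, and $v_h(q_h)=[q_h\in Q_f]$. Hence $Z=K\big(P(u)-\frac12\big)>0$.
\end{proof}

Since $R_\rho\le R_\pi$ is equivalent to $R_{\pi\cup\rho}=R_\rho$, we obtain the following.

\begin{corollary}[Equations]\label{corollary:Equations}
The set of pairs of programs built from atomic programs, $\top?$, $\cup$, $;$, $(\cdot)^\ast$, and $\cap$ which have the same costs in all models is $\Pi^0_1$-complete. In particular, it is not recursively enumerable.
\end{corollary}

\begin{remark}[Factor one with converse]
The restriction $\lambda>1$ in Theorem~\ref{theorem:Undecidability}(2) is needed. Test-free programs without intersection denote regular languages over the letters $a$ and $a\conv$, and $\rho$ is within factor $1$ of $\pi$ exactly if the language of $\pi$ is included in that of $\rho$. Indeed, on the path with unit weights that spells a word $u$, the only walk of cost at most $|u|$ from the first to the last state spells $u$.
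\end{remark}

\section{Reduction to Trees}\label{section:Trees}
In this section, we prepare the decidability proof. We extract graphs of bounded width from executions (Subsection~\ref{subsection:Witnesses}), assemble them into trees (Subsection~\ref{subsection:Blueprints}), and describe the cost of $\rho$ on these trees by local rules (Subsection~\ref{subsection:Derivations}). Each step changes costs by at most a constant factor.

Fix a finite set $\Gamma$ and programs $\pi,\rho$, and put $d_\sigma(x)=\min_y R_\sigma(x,y)$. We aim to decide the property
\begin{equation}\label{equation:Goal}
\text{there is $C\ge 1$ such that } d_\rho\le C(d_\pi+1) \text{ in all models of }\Gamma. \tag{$\ast$}
\end{equation}
Pushing converse inwards, we may assume that it is applied to atomic programs only. Let $\Sigma$ be the set of all formulas occurring in $\Gamma$, $\pi$, or $\rho$, at any depth. Let $N$ be the largest budget in $\Sigma$, or $0$ if there is none. From now on $\sigma$ ranges over the finitely many programs occurring in $\Gamma$, $\pi$, or $\rho$. By WMSO we mean monadic second-order logic with quantification over finite sets.

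\subsection{Witness Graphs}\label{subsection:Witnesses}

\begin{definition}[Typed graphs]
A \emph{typed graph} $G$ has \emph{states} and \emph{edges}, together called its \emph{elements}. Each state $u$ has a type $\tp(u)\subseteq\Sigma$. Each edge has a source, a target, an atomic program, and a weight in $\N$. Let $R^G_a(u,v)$ be the least weight of an $a$-edge from $u$ to $v$. We extend this to $R^G_\sigma$ as in a model, except that a test $\chi?$ succeeds at $u$ if $\chi\in\tp(u)$.

The graph is \emph{exact} if the types respect $\neg$ and $\wedge$, and for all $\diam{\sigma}^n\chi\in\Sigma$,
\begin{equation}\label{equation:Exact}
\diam{\sigma}^n\chi\in\tp(u)\quad\Longleftrightarrow\quad R^G_\sigma(u,v)\le n\text{ and }\chi\in\tp(v)\text{ for some }v.
\end{equation}
It \emph{lies over} a model $\M$ by a map $h$ on states if $\tp(u)$ is the set of formulas of $\Sigma$ true at $h(u)$, and every $a$-edge from $u$ to $v$ has weight at least $R_a(h(u),h(v))$.
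\end{definition}

By induction, an exact graph is a model in which the types give the truth values of the formulas in $\Sigma$. Also by induction, if $G$ lies over $\M$, then
\begin{equation}\label{equation:Over}
R_\sigma\big(h(u),h(v)\big)\le R^G_\sigma(u,v).
\end{equation}

Each edge has two \emph{wires}, joining it to its source and to its target. In a linear order on the elements, a wire \emph{covers} its two ends and everything between them. The \emph{width} of the order is the largest number of wires covering one element. Moving one element at most doubles the width, and so does merging two neighbouring states. We write $\wt(E)$ for the total weight of a finite set $E$ of edges.

\begin{lemma}[Witnesses]\label{lemma:Witness}
For each $\sigma$ one can compute a number $c_\sigma\geq 1$ and a WMSO formula $W_\sigma(u,v,E)$ about typed graphs, not mentioning weights, with the following properties.
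\begin{enumerate}[label=(\roman*)]
\item If $W_\sigma(u,v,E)$ holds in $G$, then $R^G_\sigma(u,v)\le c_\sigma\wt(E)$.
\item If $R_\sigma(x,y)=m<\infty$ in $\M$, then there is a finite connected graph $G$ over $\M$, with edge set $E$ and states $s,s'$ mapped to $x,y$, such that:
\begin{enumerate}[label=(\alph*)]
\item $R^G_\sigma(s,s')\le m$, every edge has weight at most $m$, and $\wt(E)\le c_\sigma m$,
\item $G$ has an order of width at most $c_\sigma$ in which $s$ is first and, if $s'\ne s$, $s'$ is last,
\item $W_\sigma(s,s',E)$ holds in every typed graph that contains $G$, or contains $G$ with $s$ and $s'$ identified.
\end{enumerate}
\end{enumerate}
\end{lemma}
\begin{proof}
Induction on $\sigma$. We call $G$ a \emph{witness} and $s,s'$ its \emph{terminals}.

\emph{$\bullet$ Cases $a$, $a\conv$, and $\chi?$}: The formula $W_a$ says that $E$ contains an $a$-edge from $u$ to $v$, and the witness is one edge of weight $m$ between two states. The case $a\conv$ is symmetric. The formula $W_{\chi?}$ says that $u=v$ and $\chi\in\tp(u)$, and the witness is one state.

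\emph{$\bullet$ Case $\sigma_1\cup\sigma_2$}: Take $W_{\sigma_1}\vee W_{\sigma_2}$ and the witness for the cheaper alternative.

\emph{$\bullet$ Cases $\sigma_1;\sigma_2$ and $\sigma_1\cap\sigma_2$}: The formula says that there are $E_1,E_2\subseteq E$ with $\exists z\,(W_{\sigma_1}(u,z,E_1)\wedge W_{\sigma_2}(z,v,E_2))$, respectively with $W_{\sigma_1}(u,v,E_1)\wedge W_{\sigma_2}(u,v,E_2)$. Then \emph{(i)} holds with $c_{\sigma_1}+c_{\sigma_2}$. For \emph{(ii)}, glue two witnesses in series at an optimal intermediate state, respectively in parallel. This gives \emph{(a)} with the same constant. For \emph{(b)}, concatenate the two orders and perform a bounded number of moves and merges. For \emph{(c)}, note that the only states of one constituent that can become identified, by the gluing or by identifying $s$ and $s'$, are its terminals.

\emph{$\bullet$ Case $\sigma^\ast$}: The formula says that there are $E_0,E_1\subseteq E$ and a finite set $V$ of states with two properties. First, each connected component of $E_0$ and of $E_1$ touches at most two states of $V$. Second, $v$ is reachable from $u$ by zero or more steps $u'\to v'$, where $u',v'\in V$ are both touched by such a component $H$ and $W_\sigma(u',v',H)$ holds. A shortest sequence of steps uses each component at most once, so \emph{(i)} holds with $2c_\sigma$.

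For \emph{(ii)}, choose \emph{distinct} states $x=x_0,\dots,x_r=y$ with $\sum_i R_\sigma(x_{i-1},x_i)=m$. If $r=0$, take one state. Otherwise glue witnesses $G_1,\dots,G_r$ in series. Then \emph{(a)} is clear, and concatenating the orders gives \emph{(b)} with $2c_\sigma$. If the terminals of $G$ coincide or are identified, \emph{(c)} holds by the empty sequence of steps. Otherwise let $V$ consist of the terminals of the $G_i$, and let $E_0$ and $E_1$ collect the edges of the $G_i$ with even and odd $i$. Each $G_i$ is connected and has distinct terminals, so the components are exactly the edge sets of the $G_i$. This gives \emph{(c)}.
\end{proof}

\subsection{Blueprints}\label{subsection:Blueprints}
Let $c$ be the largest $c_\sigma$, let $d=|\Sigma|$, and let $k=(d+1)c$. A \emph{tree} is a non-empty prefix-closed subset of $\{0,\dots,d\}^\ast$, possibly infinite, with root $\varepsilon$. A \emph{link} joins a node to one of its children. The \emph{spine} consists of the nodes in $0^\ast$ and the links between them.

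\begin{definition}[Blueprints]\label{definition:Blueprint}
A \emph{blueprint} $t$ is a tree with finite spine, equipped as follows.
\begin{enumerate}
\item The nodes are the elements of a typed graph, whose weights are specified below, and the root is a state. Each wire runs along the shortest path between its ends, and each node lies on at most $k$ wires.
\item The edges on the spine are called \emph{variable}, and their wires stay on the spine. Every other edge has a \emph{fixed} weight in $\{0,\dots,N\}$, and its wires use no link of the spine.
\item Some links of the spine are marked as \emph{toll links}. A \emph{toll} $w$ assigns a positive integer to each of them, and $|w|$ is the sum of these integers. In the graph $G(t,w)$, a variable edge weighs $N+1$ times the sum of the tolls along its first wire and the tolls along its second wire.
\item Each $G(t,w)$ is exact, all types contain $\Gamma$, and $W_\pi(\varepsilon,v,E)$ holds for some $v$, where $E$ is the set of variable edges.
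\end{enumerate}
\end{definition}

The toll is not part of the blueprint, so blueprints can be encoded by labels from a finite alphabet. To this end, colour the wires with $k$ colours so that wires sharing a node get different colours. This can be done greedily by increasing depth of the topmost node, since a wire that meets an earlier one meets it in its own topmost node. The label of a node lists, for each colour, the directions in which the wire of that colour leaves the node. It also records whether the link to the parent is a toll link. For a state it records the type. For an edge it records the atomic program, the fixed weight if any, and the colours of the source and target wires.

\emph{The encodings of blueprints are defined by a computable WMSO sentence.} Indeed, wires are finite paths, so the graph is definable in the tree, and only exactness needs comment. A variable edge has weight $0$ if its wires use no toll link. Otherwise its weight exceeds $N$, and it cannot take part in an execution of cost at most $N$ (cf.\ the cut-off models of \cite{MP}). Hence for $n\le N$ the relation $R_\sigma\le n$ in $G(t,w)$ does not depend on $w$. It is definable by induction on $\sigma$, because an iteration of cost at most $n$ consists of at most $n$ steps of positive cost, separated by finite sequences of steps of cost $0$.

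We write $d_\sigma(t,w)$ for the value of $d_\sigma$ at the root of $G(t,w)$.

\begin{proposition}[Normal form]\label{proposition:NormalForm}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every blueprint $t$ and toll $w$, the graph $G(t,w)$ is a model of $\Gamma$ and $d_\pi(t,w)\le ck(N+1)|w|$.
\item If $\M$ is a model of $\Gamma$ and $d_\pi(x)=m<\infty$, then there are a blueprint $t$ and a toll $w$ with $|w|\le cm$ and $d_\rho(x)\le d_\rho(t,w)$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{(i)}: Each link lies on at most $k$ wires, so the variable edges have total weight at most $k(N+1)|w|$. Apply Lemma~\ref{lemma:Witness}(i).

\emph{(ii)}: Take a witness for an execution of $\pi$ from $x$ of cost $m$, and lay it out on the spine in the order of Lemma~\ref{lemma:Witness}(ii)(b). Let each of its edges choose one link on its wires. The toll of a link is the total weight of the edges choosing it, and the toll links are those where this number is positive. Then $|w|\le cm$, and passing to the weights of Definition~\ref{definition:Blueprint}(3) decreases no weight.

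Next treat every state $u$ once, including the states created in the process. If the $i$-th formula of $\Sigma$ has the form $\diam{\sigma}^n\chi$ and belongs to $\tp(u)$, take a fresh witness for an execution of $\sigma$ of cost at most $n$ from $h(u)$ to a $\chi$-state. Identify its first terminal with $u$, and place its other elements in order at the nodes $ui,ui0,ui00,\dots$. Its edges keep their weights, which are at most $N$.

Each node belongs to at most $d+1$ witnesses and so lies on at most $k$ wires. The resulting graph lies over $\M$. In \eqref{equation:Exact}, the direction from left to right holds by the attached witnesses, and the other direction holds by \eqref{equation:Over}. By Lemma~\ref{lemma:Witness}(ii)(c) we have a blueprint, and \eqref{equation:Over} gives $d_\rho(x)\le d_\rho(t,w)$.
\end{proof}

\subsection{Walkers and Derivations}\label{subsection:Derivations}
We now replace $\rho$ by a device that moves along the links of the tree.

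\begin{definition}[Walkers]
A \emph{walker} has a finite set of control states, including $\mathsf{init}$ and $\mathsf{fin}$, and finitely many instructions of three kinds. Each changes the control state from some $p$ to some $q$.
\begin{itemize}
\item A \emph{step} stays at the current node and may be conditional on its label. It is either \emph{paid}, with cost $1$, or has cost $0$.
\item A \emph{move} goes down to child $i$ or up from child $i$, for a specified $i$, whenever that link exists. Its cost is the toll of the link, or $0$ if there is none.
\item A \emph{call} of a pair $(p',q')$ stays at the current node $u$. It requires a run from $(u,p')$ to $(u,q')$ and has the cost of that run.
\end{itemize}
Runs are finite sequences of instructions with finitely nested calls, and costs are added. Let $D(u,v)$ be the least cost of a run from $(u,\mathsf{init})$ to $(v,\mathsf{fin})$.
\end{definition}

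\begin{lemma}\label{lemma:Walker}
For each $\sigma$ one can compute a walker and a number $c'_\sigma\geq 1$ such that the following holds in every $G(t,w)$. If $u$ is a state, then $D_\sigma(u,v)$ is finite only for states $v$, and for states $v$ we have
\[
R_\sigma(u,v)\le(N+1)D_\sigma(u,v)\quad\text{and}\quad D_\sigma(u,v)\le c'_\sigma R_\sigma(u,v).
\]
\end{lemma}
\begin{proof}
Induction on $\sigma$.

\emph{$\bullet$ Cases $a$ and $a\conv$}: The walker for $a$ chooses a wire ending at $u$ and follows it, remembering its colour and checking the label before each move. At the other end it checks that this is the source wire of an $a$-edge, and makes a paid step if that edge has a positive fixed weight. Then it follows the target wire to its end. This gives $D_a\le R_a\le(N+1)D_a$. For $a\conv$, exchange source and target.

\emph{$\bullet$ Tests, choice, composition, and iteration}: A test reads the label. For the other three, connect the given walkers by steps of cost $0$, as for regular expressions.

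\emph{$\bullet$ Case $\sigma_1\cap\sigma_2$}: The control states are the pairs of control states of the two walkers. We add private copies of both walkers, which later stages leave untouched. From a pair, the new walker may move both components in the same direction. It may also change one component from $p$ to $q$ by calling $(p,q)$ in the corresponding copy. A run projects to two runs of no greater cost, so $\max(D_{\sigma_1},D_{\sigma_2})\le D_{\sigma_1\cap\sigma_2}$.

Conversely, let $u=u_0,\dots,u_r=v$ be the shortest path in the tree. Cut a run from $u$ to $v$ at its last visits to $u_0,\dots,u_{r-1}$, not counting visits inside calls. This splits it into closed runs at $u_0,\dots,u_r$, separated by single moves from $u_j$ to $u_{j+1}$. Two runs of this form can be combined, so $D_{\sigma_1\cap\sigma_2}\le D_{\sigma_1}+D_{\sigma_2}$.
\end{proof}

Extend the walker for $\rho$ by a control state $\mathsf{ret}$, which is entered from $\mathsf{fin}$ at no cost and may move in every direction. Let $F$ be the square of the number of control states.

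\begin{definition}[Derivations]
A \emph{fact} is a triple $(u,p,q)$ of a node and two control states. The \emph{goal} is $(\varepsilon,\mathsf{init},\mathsf{ret})$. The following \emph{rules} derive $(u,p,q)$:
\begin{enumerate}[label=(R\arabic*)]
\item from no premise, if $p=q$ or by a step from $p$ to $q$ available at $u$,
\item from $(u,p,r)$ and $(u,r,q)$,
\item from $(u,p',q')$, by a call of $(p',q')$ leading from $p$ to $q$,
\item from $(u',p',q')$, by moves from $(u,p)$ to $(u',p')$ and from $(u',q')$ to $(u,q)$.
\end{enumerate}
The \emph{price} of a rule is $1$ for a paid step, the toll for (R4) across a toll link, and $0$ otherwise. A rule of positive price is \emph{charged}; this does not depend on $w$. Let $\val(t,w)$ be the least total price of a finite derivation tree for the goal.
\end{definition}

Every closed run in a tree decomposes according to these rules, and every derivation describes a closed run. The cost of the run lies between the price and twice the price. Returning to the root in the control state $\mathsf{ret}$ at most doubles the cost of a run. So Lemma~\ref{lemma:Walker} yields
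\begin{equation}\label{equation:Value}
d_\rho(t,w)\le2(N+1)\val(t,w)\quad\text{and}\quad\val(t,w)\le2c'_\rho\,d_\rho(t,w).
\end{equation}

Call a fact \emph{free} if it has a derivation of price $0$. This is WMSO-definable: a fact is free if and only if, for some finite set $Y$ of facts, it lies in every subset of $Y$ that is closed within $Y$ under uncharged rules. From now on the labels of a blueprint also list the free facts at each node, and we add a rule of price $0$ deriving each listed fact from no premise. This does not change $\val$, and blueprints are still defined by a computable WMSO sentence $\beta$.

\section{Decidability of Linear Overhead}\label{section:Decidability}
By Proposition~\ref{proposition:NormalForm} and \eqref{equation:Value}, property \eqref{equation:Goal} is equivalent to
\begin{equation}\label{equation:GoalTrees}
\text{there is $C\ge1$ such that }\val(t,w)\le C(|w|+1)\text{ for all blueprints $t$ and tolls $w$.}\tag{$\ast\ast$}
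\end{equation}
In this section, we eliminate the toll from this statement. We introduce congestion (Subsection~\ref{subsection:Congestion}), describe how it can be unbounded (Subsection~\ref{subsection:Patterns}), and show that this happens exactly when \eqref{equation:GoalTrees} fails (Subsection~\ref{subsection:Main}).

\subsection{Congestion}\label{subsection:Congestion}

\begin{definition}[Strategies \& Congestion]
A \emph{strategy} on a blueprint $t$ is a finite set of facts containing the goal, with a chosen rule for each member whose premises are again members. Draw an arc from each fact to each of its premises, and two arcs if the premises coincide. We require that there is no cycle and that every member is reachable from the goal. The \emph{multiplicity} $\mu(\alpha)$ is the number of paths from the goal to $\alpha$. A fact is \emph{charged} if its rule is.

The \emph{blocks} of $t$ are the components left after deleting the toll links. The \emph{load} of a block is the total multiplicity of the charged facts at its nodes. The \emph{congestion} $\cng(t)\in\N^\infty$ is the minimum, over all strategies, of the largest load.
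\end{definition}

A strategy unfolds into a derivation tree in which $\alpha$ occurs $\mu(\alpha)$ times. The price of the strategy is the price of this tree.

\begin{lemma}\label{lemma:Optimal}
If $\val(t,w)\le T<\infty$, then there is a strategy of price at most $T$ in which $\mu(\alpha)\le T$ for every fact $\alpha$ whose rule has a premise.
\end{lemma}
\begin{proof}
For each derivable fact take a derivation of least price, and of least size among these, and choose its last rule. The immediate subderivations are optimal in the same sense. So there is no cycle, and the facts reachable from the goal form a strategy of price $\val(t,w)$. Free facts receive rules without premises. Hence if the rule of $\alpha$ has a premise, its occurrences are the roots of disjoint subtrees of positive price.
\end{proof}

\emph{Cost WMSO} extends WMSO by atoms $|Y|\le n$, which must occur positively and all refer to a single parameter $n$. On finite words it is called cost MSO. A sentence $\Psi(n)$ is \emph{bounded} on a class of structures if, for some $n$, it holds in all of them. We use the following theorem of Vanden Boom. It is stated for labelled infinite binary trees, into which our trees are encoded as usual.

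\begin{fact}[\cite{VB}]\label{fact:VandenBoom}
It is decidable whether a cost WMSO sentence is bounded on the class of all labelled trees.
\end{fact}

\begin{lemma}\label{lemma:Definable}
One can compute a cost WMSO sentence $\Psi(n)$ and a function $g$ such that, for all blueprints $t$,
\[
\cng(t)\le n\quad\Longrightarrow\quad t\models\Psi(n)\quad\Longrightarrow\quad\cng(t)\le g(n).
\]
\end{lemma}
\begin{proof}
In a strategy, call a fact a \emph{merge} if it has at least two incoming arcs. A fact is \emph{critical} for a block if it is a charged fact of that block, or a merge from which such a fact is reachable. Let $\Psi(n)$ say that there is a strategy such that, for every node $z$, the facts critical for the block of $z$ are located in a set $Y$ of nodes with $|Y|\le n$. Strategies are tuples of finite sets, so this is a cost WMSO sentence.

If $\alpha$ is reachable from $j$ merges, then $\mu(\alpha)\ge j+1$. To see this, fix one incoming arc for each fact other than the goal. One path to $\alpha$ uses fixed arcs only. For each of the $j$ merges, there is also a path to $\alpha$ whose first non-fixed arc enters that merge. So the number of facts critical for a block is at most its load, which gives the first implication.

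For the second, note that every fact has at most $\Delta=2F(d+3)$ incoming arcs. A path traced backwards from $\alpha$ has a choice only at merges. So a block with at most $nF$ critical facts has load at most $g(n)=nF\Delta^{nF}$.
\end{proof}

\subsection{Patterns of Unbounded Congestion}\label{subsection:Patterns}

\begin{definition}[Unfoldings]
A \emph{$\sharp$-expression} is built from letters by concatenation and an operation $(\cdot)^\sharp$. Let $\ell\ge1$. The only \emph{$\ell$-unfolding} of a letter is the letter itself. An $\ell$-unfolding of $e_1e_2$ is an $\ell$-unfolding of $e_1$ followed by one of $e_2$. An $\ell$-unfolding of $e^\sharp$ is a concatenation of at least $\ell$ words, not necessarily equal, each of which is an $\ell$-unfolding of $e$.
\end{definition}

\begin{fact}[\cite{Colcombet}]\label{fact:Colcombet}
If a cost MSO sentence $\Xi(n)$ is not bounded on the non-empty words over a finite alphabet, then there is a $\sharp$-expression $e$ with the following property. For every $n$ there is $\ell$ such that no $\ell$-unfolding of $e$ satisfies $\Xi(n)$.
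\end{fact}

In the terminology of \cite{Colcombet}, the function defined by $\Xi$ is recognised by a finite stabilisation monoid with an ideal $I$. As it is unbounded, the letters generate an element of $I$ under product and stabilisation (see the proof of Theorem~4.6 there), and $e$ is a term for this element. Every $(\ell+1)$-unfolding of $e$ has an $\ell$-computation with this value whose height depends only on $e$. By Theorems~3.3 and~3.4 there, the function tends to infinity with $\ell$, uniformly on these unfoldings.

We transfer this from words to blueprints by cutting the spine. A \emph{piece} is a labelled tree whose root has no child $0$. It is a \emph{toll piece} if the label of its root marks a toll link to the parent. A non-empty word of pieces denotes the tree obtained by chaining their roots into a spine, and every blueprint is such a word. There are infinitely many pieces, so Fact~\ref{fact:Colcombet} does not apply directly.

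\begin{lemma}[Patterns]\label{lemma:Pattern}
Suppose that $\cng$ has no finite bound on blueprints. Then there are a number $\ell_0$ and a $\sharp$-expression $e$, with a distinguished set of \emph{toll letters}, such that the following holds. For every $T$ there are a number $\ell$ and an assignment of pieces to letters under which
\begin{enumerate}[label=(\roman*)]
\item exactly the toll letters receive toll pieces,
\item every $\ell_0$-unfolding of $e$ is a blueprint,
\item every $\ell$-unfolding of $e$ is a blueprint of congestion greater than $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a cost WMSO formula $\Theta$, let $\Theta^\circ$ result from reading $|Y|\le n$ as `$Y$ meets at most $n$ pieces and has at most $n$ nodes in each'. By positivity, $\Theta(n)$ implies $\Theta^\circ(n)$, which implies $\Theta(n^2)$.

We apply the composition method \cite{Shelah}. We claim that for every formula $\Theta(n,\bar Y)$ there are a finite set $P$, a cost MSO sentence $\Theta'$ over the alphabet $P$, and for each $n$ a map $\tau_n$ from pieces with tuples of finite subsets to $P$, such that
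\[
t_0\dots t_h\models\Theta^\circ(n,\bar Y)\quad\Longleftrightarrow\quad\tau_n(t_0,\bar Y\cap t_0)\dots\tau_n(t_h,\bar Y\cap t_h)\models\Theta'(n).
\]
Moreover, $\Theta'$ does not mention $n$ if $\Theta$ does not. We may assume that all variables are set variables and that negation is applied only to ordinary atoms.
\begin{itemize}
\item For an ordinary atom or its negation, $\tau_n$ records which atoms hold inside the piece, and which of the sets are empty or consist of its root.
\item For $|Y|\le n$, it records whether $Y\cap t_i$ is empty and whether it has at most $n$ nodes. The sentence says that the latter holds everywhere and that the former fails at no more than $n$ positions.
\item For conjunction and disjunction, take the product of the two maps.
\item For $\exists Y$ and $\forall Y$, the new map records the set of values of the old one as $Y$ ranges over the finite subsets of the piece. The new sentence quantifies, existentially or universally, over the choices of one member from each letter. This is correct because there are finitely many pieces in the word.
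\end{itemize}
Each case preserves positivity, which proves the claim.

Apply it to $\beta$ and $\Psi$, using common maps $\tau_n$ which also record whether a piece is a toll piece. Some set $P_0$ is the range of $\tau_n$ for infinitely many $n$; call these $n$ \emph{good}. For good $n$, a blueprint of congestion greater than $g(n^2)$ fails $\Psi^\circ(n)$, and so yields a word over $P_0$ that fails $\beta'\rightarrow\Psi'(n)$. This sentence is therefore not bounded on words over $P_0$. Let $e$ be given by Fact~\ref{fact:Colcombet}, and let $\ell_0$ be the number it provides for $n=0$. Then all $\ell_0$-unfoldings satisfy $\beta'$.

Given $T$, choose a good $n\ge T$, let $\ell$ be the number provided for $n$, and assign to each letter a preimage under $\tau_n$. Then \emph{(i)} and \emph{(ii)} hold. Every $\ell$-unfolding satisfies $\beta$ and fails $\Psi^\circ(n)$. So it fails $\Psi(n)$, and Lemma~\ref{lemma:Definable} gives \emph{(iii)}.
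\end{proof}

\subsection{The Congestion Theorem}\label{subsection:Main}
The last ingredient is a way of pumping strategies, in the manner of crossing sequences. A \emph{flow} on a labelled tree is a finitely supported map $\nu$ from facts to $\N$, with a rule for each fact in its support, such that for all facts $\alpha$,
\begin{equation}\label{equation:Flow}
\nu(\alpha)=[\alpha\text{ is the goal}]+\sum_{\gamma}\nu(\gamma)\cdot(\text{number of arcs from $\gamma$ to $\alpha$}).
\end{equation}
The multiplicities of a strategy form a flow, and loads are defined for flows in the same way. The \emph{profile} of a link of the spine is a vector of $2F$ numbers. For each fact at either end of the link, it records the contribution to \eqref{equation:Flow} of the arcs coming from the other end. The sum of its entries is the \emph{traffic} of the link.

\begin{lemma}[Pumping]\label{lemma:Pumping}\leavevmode
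\begin{enumerate}[label=(\roman*)]
\item Suppose that two links of the spine have the same profile, and that both or neither are toll links. Repeating the pieces between them, with their rules and values of $\nu$, yields a flow. Copies of links keep their profiles, and copies of facts are charged exactly if the originals are.
\item If a blueprint has a flow with all loads at most $T$, then its congestion is at most $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{(i)}: All rules remain available, since (R4) depends only on the direction of the link and the other rules only on the label of their node. The equations \eqref{equation:Flow} for a piece involve only that piece and the profiles of the adjacent links, and these are unchanged. So is the toll status of the adjacent links. The piece containing the goal is not repeated.

\emph{(ii)}: All facts reachable from the goal lie in the support of $\nu$. By \eqref{equation:Flow} and induction on $j$, at most $\nu(\alpha)$ paths of length at most $j$ lead from the goal to $\alpha$. So no cycle is reachable, and the reachable facts form a strategy with $\mu\le\nu$.
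\end{proof}

\begin{theorem}[Congestion Theorem]\label{theorem:Congestion}
Property \eqref{equation:GoalTrees} holds if and only if $\cng$ has a finite bound on blueprints. If $K\ge1$ is such a bound, one may take $C=3K$.
\end{theorem}
\begin{proof}
Take a strategy with all loads at most $K$. There are at most $|w|+1$ blocks, so paid steps contribute at most $K(|w|+1)$ to its price. Each toll link has traffic at most $2K$, so tolls contribute at most $2K|w|$. This proves one direction.

For the other, suppose that \eqref{equation:GoalTrees} holds with an integer $C$ and that $\cng$ has no finite bound. Take $e$ and $\ell_0$ from Lemma~\ref{lemma:Pattern}. We construct an unfolding of $e$ and a toll for which a cheap strategy can be pumped in every iteration without increasing its loads.

\textbf{Preparing the expression.} A \emph{loop} is an occurrence of a subexpression $f^\sharp$, and $f$ is its \emph{body}. It is a \emph{toll loop} if it contains a toll letter, and \emph{plain} otherwise. Loops enclosing a toll loop are toll loops.

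We may assume that the body of every toll loop begins with a toll letter lying in no smaller loop. Indeed, work from the inside out. Once the smaller loops are treated, the body has the form $f_1xf_2$, with $x$ a toll letter outside all smaller loops and $f_1,f_2$ possibly empty. Replace $(f_1xf_2)^\sharp$ by $f_1(xf_2f_1)^\sharp xf_2$, which again has a toll letter outside all its loops. For every $\ell$, the $\ell$-unfoldings of the new expression are $\ell$-unfoldings of the old one, so Lemma~\ref{lemma:Pattern} still applies.

We will choose an exponent $n_v\ge\ell_0$ for each loop $v$, and unfold $v$ exactly $n_v$ times. In the resulting word, $v$ has $K_v$ \emph{instances}, where $K_v$ is the product of the exponents of the loops properly enclosing $v$. Each instance consists of $n_v$ \emph{rounds}. The \emph{entry link} of a round is the link of the spine just above its first piece.

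\textbf{Choosing exponents and tolls.} Let $r$ be the number of toll loops. For the toll loops, from the outside in, put $b_v=C(r+2)K_v$ and choose
\[
n_v>2\,(2b_v+1)^{2F}.
\]
These choices determine the number of toll letters in the word. Let $L\ge1$ be at least this number and divisible by $K_vn_v$ for all toll loops $v$. Put
\[
T=C(r+2)L,\qquad M=(TF+1)^{2F},
\]
and for each plain loop choose $n_v>(T+1)(M+1)$.

Only now do we choose $\ell$ and the pieces, by applying Lemma~\ref{lemma:Pattern} to $T$. Our word becomes a blueprint $t$. By the preparation of $e$, the entry links of the rounds of toll loops are pairwise distinct toll links. Give those of the loop $v$ the toll $L/(K_vn_v)$, and give all remaining toll links the toll $1$. Each toll loop receives $L$ in total, so $|w|\le(r+1)L$, and \eqref{equation:GoalTrees} yields $\val(t,w)\le T$. Take a strategy as in Lemma~\ref{lemma:Optimal}. Its charged facts have total multiplicity at most $T$, so all its loads are at most $T$.

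\textbf{Finding segments to pump.} In every instance of every loop $v$ we select two entry links with the same profile.

\emph{$\bullet$ Toll loops}: The total traffic of the $n_v$ entry links of the instance, multiplied by $L/(K_vn_v)$, is at most $T$. So their average traffic is at most $b_v$, and at least half of them have traffic at most $2b_v$. There are at most $(2b_v+1)^{2F}$ profiles with such traffic. By the choice of $n_v$, two of these links have the same profile.

\emph{$\bullet$ Plain loops}: By Lemma~\ref{lemma:Optimal}, every entry of a profile is at most $TF$, so at most $M$ profiles occur. After the first round, the instance contains $T+1$ disjoint groups of $M+1$ consecutive rounds. There are at most $T$ charged facts, so some group contains none. Two entry links of this group have the same profile. Neither is a toll link, and there is no charged fact between them.

\textbf{Pumping.} Treat the instances from the inside out. In each, repeat the segment between the two selected links $\ell$ times, including whatever was inserted into it earlier. Lemma~\ref{lemma:Pumping}(i) applies at every stage, since earlier repetitions do not change the profiles of the selected links. We obtain an $\ell$-unfolding $t'$ of $e$ together with a flow.

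A repetition in a plain loop inserts neither toll links nor charged facts, so it changes no load. A repetition in a toll loop takes place between two toll links, so it only copies whole blocks. Hence all loads in $t'$ are at most $T$. By Lemma~\ref{lemma:Pattern}(iii), $t'$ is a blueprint with $\cng(t')>T$. This contradicts Lemma~\ref{lemma:Pumping}(ii).
\end{proof}

Our main result now follows.

\begin{theorem}[Decidability]\label{theorem:Decidability}
Given a finite set $\Gamma$ of formulas, programs $\pi,\rho$, and formulas $\varphi,\psi$ of $\NPDL$ with converse and intersection, it is decidable whether there is $C\in\N$ such that
\[
\Gamma\models\diam{\pi}^m\varphi\rightarrow\diam{\rho}^{C(m+1)}\psi\quad\text{for all }m\in\N .
\]
If so, such a $C$ can be computed.
\end{theorem}
\begin{proof}
Replace $\pi$ by $\pi;\varphi?$ and $\rho$ by $\rho;\psi?$. The question becomes \eqref{equation:Goal}, which is equivalent to \eqref{equation:GoalTrees}. By Theorem~\ref{theorem:Congestion} and Lemma~\ref{lemma:Definable}, this holds if and only if $\beta\rightarrow\Psi(n)$ is bounded on labelled trees. That is decidable by Fact~\ref{fact:VandenBoom}.

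For fixed $n$ we have an ordinary WMSO sentence, whose validity is decidable \cite{Rabin}. So in the positive case we can search for $n\ge1$ making it valid. Proposition~\ref{proposition:NormalForm}(ii), \eqref{equation:Value}, and Theorem~\ref{theorem:Congestion} then show that $C=6c(N+1)g(n)$ works.
\end{proof}

\begin{corollary}[Comparing programs]\label{corollary:Comparing}
For $\NPDL$ with converse and intersection and finite $\Gamma$, the following are decidable. In each positive case a suitable constant can be computed.
\begin{enumerate}
\item Does $\rho$ have linear overhead over $\pi$ under $\Gamma$?
\item Is there $\lambda$ such that $\rho$ is within factor $\lambda$ of $\pi$ under $\Gamma$?
\item Is there a budget $m$ such that $\Gamma\models\varphi\rightarrow\diam{\rho}^m\psi$?
\end{enumerate}
\end{corollary}
\begin{proof}
\emph{(1)}: Let $\varphi=\psi$ be a fresh variable, which may be interpreted as any singleton.

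\emph{(2)}: This holds exactly if \emph{(1)} holds and $R_\pi(x,y)=0$ implies $R_\rho(x,y)=0$ in all models of $\Gamma$. In that case $\lambda=2C$ works. Consider the blueprints used for \emph{(1)}. By Proposition~\ref{proposition:NormalForm} and \eqref{equation:Value}, the additional condition says that the goal is free in every blueprint without toll links. This is the validity of a WMSO sentence.

\emph{(3)}: Take $\pi=\top?$.
\end{proof}

\section{Conclusion and Future Research}\label{section:Conclusion}
We studied the comparison of program costs in $\NPDL$ with converse and intersection. One can decide whether some constant factor relates the costs of two programs, and then compute one, although one cannot decide whether a given factor does. The negative result comes from the ability of a program to balance its costs across different executions. The Congestion Theorem shows that, on blueprints, this ability does not affect whether a linear bound exists.

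The complexity of linear overhead remains open. The problem of Theorem~\ref{theorem:Decidability} contains validity for $\PDL$ with intersection and is therefore \textsc{2exptime}-hard \cite{LL}, while we have established no elementary upper bound. We also do not know whether the best factor can be approximated to any given precision.

Example~\ref{example:Overhead} raises the question of which other growth rates occur, and whether quadratic overhead, for instance, is decidable. Lastly, one may ask the same questions for the cost-sensitive Game Logic proposed in \cite{MP}. There an execution is a branching strategy, so the unknown weights no longer lie on a single branch, and our choice of tolls would have to be replaced.

\begin{thebibliography}{99}

\bibitem{CKMP} D.~Chistikov, S.~Kiefer, A.~S. Murawski, and D.~Purser. The big-O problem. \emph{Log. Methods Comput. Sci.} 18(1), 2022.

\bibitem{Colcombet} T.~Colcombet. Regular cost functions, Part I: Logic and algebra over words. \emph{Log. Methods Comput. Sci.} 9(3), 2013.

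\bibitem{CD} T.~Colcombet and L.~Daviaud. Approximate comparison of distance automata. In \emph{STACS 2013}, LIPIcs 20, 574--585.

\bibitem{DPT} L.~Daviaud, D.~Purser, and M.~Tcheng. The big-O problem for max-plus automata is decidable (PSPACE-complete). arXiv:2304.05229.

\bibitem{FL} M.~J. Fischer and R.~E. Ladner. Propositional dynamic logic of regular programs. \emph{J. Comput. System Sci.} 18 (1979), 194--211.

\bibitem{GO} H.~Gimbert and Y.~Oualhadj. Probabilistic automata on finite words: Decidable and undecidable problems. In \emph{ICALP 2010}, LNCS 6199, 527--538.

\bibitem{GLL} S.~G\"oller, M.~Lohrey, and C.~Lutz. PDL with intersection and converse: Satisfiability and infinite-state model checking. \emph{J. Symb. Log.} 74 (2009), 279--314.

\bibitem{Krob} D.~Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. \emph{Internat. J. Algebra Comput.} 4 (1994), 405--425.

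\bibitem{LL} M.~Lange and C.~Lutz. 2-ExpTime lower bounds for propositional dynamic logics with intersection. \emph{J. Symb. Log.} 70 (2005), 1072--1086.

\bibitem{LW} X.~Liang and Y.~N. W\'ang. Propositional dynamic logic for resource-bounded programs. arXiv:2612.09379, 2026.

\bibitem{MP} K.~Manoorkar and W.~Poiger. Propositional dynamic logic with program costs. arXiv:2611.02971, 2026.

\bibitem{Nakamura} Y.~Nakamura. Partial derivatives on graphs for Kleene allegories. In \emph{LICS 2017}.

\bibitem{Paz} A.~Paz. \emph{Introduction to Probabilistic Automata}. Academic Press, 1971.

\bibitem{Rabin} M.~O. Rabin. Decidability of second-order theories and automata on infinite trees. \emph{Trans. Amer. Math. Soc.} 141 (1969), 1--35.

\bibitem{Sedlar} I.~Sedl\'ar. Completeness of finitely weighted Kleene algebra with tests. arXiv:2407.07570, 2024.

\bibitem{Shelah} S.~Shelah. The monadic theory of order. \emph{Ann. of Math.} 102 (1975), 379--419.

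\bibitem{VB} M.~Vanden Boom. Weak cost monadic logic over infinite trees. In \emph{MFCS 2011}, LNCS 6907, 580--591.

\end{thebibliography}

\end{document}
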